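# The Price of Double Robustness in Infinite Horizon Off-Policy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust estimator of Tang et al. (2019) combines a value function with a state density ratio, and it is unbiased when either one is exact. We ask what it costs not to know *which* one is exact. A user who knew could estimate the normalized reward to accuracy $\epsilon$ from $O(C/\epsilon^2)$ trajectories, where $C$ bounds the weights, for any horizon $H=1/(1-\gamma)$. The doubly robust estimator can have variance of order $CH$ per trajectory when only one input is exact. We show that the optimal number of trajectories, at confidence $1-\delta$, is
$$\Theta\Big(C\log(1/\delta)\Big[\frac1{\epsilon^{2}}+\frac{\sqrt H}{\epsilon}\Big]\Big),$$
with universal constants. Double robustness is therefore free at high accuracy and costs a factor of order $\sqrt H$ at constant accuracy. Our estimator evaluates the Lagrangian of policy evaluation at a convex and a concave transform of the value function, and the order of the two results decides which input to trust. When neither input is exact, its additional error is still of product form.

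## 1 Introduction

Off-policy evaluation estimates the reward of a target policy from trajectories of a different behavior policy. At long horizons, products of per-step importance ratios have exponentially large variance, and two learned objects are commonly used in their place. One is the value function, which is averaged over initial states. The other is the state density ratio of Liu et al. (2018), which reweights the observed rewards. Either object, if exact, gives an estimate of the normalized reward whose error does not grow with the horizon.

One rarely knows which of the two has been learned well. Tang et al. (2019) and Kallus and Uehara (2022) combine them into an estimator whose bias is a product of the two errors. This settles the question with unlimited data. It leaves open the finite-sample question: *how many trajectories are needed if one input is exact, but we are not told which?*

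The existing estimator is a poor guide here, because its variance is not doubly robust. A wrong input leaves the mean intact but can multiply the variance by the horizon $H$, whichever input it is. Falling back on one fixed input when the variance is large is therefore not an option.

In this paper, we determine the minimax rate and give an estimator that attains it. With weights bounded by $C$, the worst-case numbers of trajectories have the following orders.

| Method | Trajectories |
|---|---|
| Told which input is exact (error $\epsilon$, constant confidence) | $C/\epsilon^2$ |
| Existing doubly robust estimator (root mean squared error $\epsilon$) | at least $CH/\epsilon^2$ |
| Optimal, not told (error $\epsilon$, constant confidence) | $C/\epsilon^2+C\sqrt H/\epsilon$ |

We assume no mixing, no bound on the number of states, and no accuracy of the wrong input.

Technically, the result rests on two observations. First, bending an exact value function shifts the Lagrangian by an amount that dominates its sampling noise, while an exact density ratio makes the Lagrangian insensitive to bending. Noisy instances thus reveal which input to trust. Second, under an exact density ratio, the target policy reaches any set of states with at most $O(C\sqrt H)$ times the probability that the behavior policy does. This limits what rare trajectories can hide, and a random walk on a cycle attains the limit.

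## 2 Background

**Infinite Horizon Off-Policy Estimation.** Consider an MDP with a countable state space $\mathcal S$, finitely many actions, rewards $r(s,a)\in[0,1]$ and initial distribution $\mu_0$. Let $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. We observe $n$ independent trajectories of a known behavior policy $\pi_0$. The target policy $\pi$ is absolutely continuous with respect to $\pi_0$, with ratio $\beta(s,a)=\pi(a|s)/\pi_0(a|s)$. Appendix B treats unknown $\pi_0$.

Write $\langle\rho,f\rangle=\sum_s\rho(s)f(s)$. Let $\mathcal P^\pi$ be the transition operator of $\pi$ on functions, and let $\mathcal T^\pi$ be its adjoint. The value function and the discounted visitation distribution satisfy
$$V^\pi=r^\pi+\gamma\mathcal P^\pi V^\pi,\qquad d_\pi=(1-\gamma)\mu_0+\gamma\mathcal T^\pi d_\pi,$$
where $r^\pi(s)=\mathbb E_{a\sim\pi}[r(s,a)]$. We want to estimate
$$R^\pi=(1-\gamma)\langle\mu_0,V^\pi\rangle=\langle d_\pi,r^\pi\rangle\in[0,1].$$

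**Inputs and Residuals.** As in Tang et al. (2019), we are given functions $\hat V$ and $\hat w$ that are fixed independently of the data. For a known $C\ge1$, we assume
$$0\le\hat V\le H,\qquad 0\le\hat w(s)\beta(s,a)\le C.\tag{1}$$
Averaging over $a\sim\pi_0$ gives $0\le \hat w\le C$. Put $\hat d=\hat w\,d_{\pi_0}$. We call $\hat V$ *exact* if $\hat V=V^\pi$, and $\hat w$ *exact* if $\hat d=d_\pi$. The residuals of the two fixed point equations, and their sizes, are
$$\varepsilon_{\hat V}=\hat V-r^\pi-\gamma\mathcal P^\pi\hat V,\qquad \eta_V=\langle\hat d,\varepsilon_{\hat V}^2\rangle^{1/2},$$
$$\xi=\hat d-(1-\gamma)\mu_0-\gamma\mathcal T^\pi\hat d,\qquad \eta_w=H\|\xi\|_1 .$$

**The Doubly Robust Estimator.** The Lagrangian of policy evaluation is
$$L(V,\rho)=(1-\gamma)\langle\mu_0,V\rangle+\langle\rho,\,r^\pi+\gamma\mathcal P^\pi V-V\rangle .$$
Tang et al. (2019) estimate $L(\hat V,\hat d)$ and show that the resulting bias is
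$$b:=L(\hat V,\hat d)-R^\pi=\langle d_\pi-\hat d,\ \varepsilon_{\hat V}\rangle .$$
With constant normalization, their estimator averages the following score over trajectories, taking $h=0$:
$$\psi=\frac{\hat V(s_0)}H+\sum_{t\ge0}\gamma^t\Big\{\frac{\hat w(s_t)}{H}\Big[\beta(s_t,a_t)\big(r_t+\gamma\hat V(s_{t+1})\big)-\hat V(s_t)\Big]+h(s_t,a_t)\Big\}.\tag{2}$$
We allow any bounded control variate $h$ with $\mathbb E_{a\sim\pi_0}[h(s,a)]=0$. If $\hat Q$ has $\pi$-average $\hat V$, then $h=\hat w(\hat V-\beta\hat Q)/H$ gives the action-value form of Kallus and Uehara (2022).

## 3 An Optimal Doubly Robust Estimator

We first show that one wrong input is enough to bring the horizon into (2).

**Theorem 1 (The Variance Is Not Doubly Robust).** *For every $H\ge2$ and $C\ge4$, there are two finite instances satisfying (1), one with $\hat w$ exact and one with $\hat V$ exact, in both of which $\operatorname{Var}(\psi)\ge CH/512$ for every $h$.*

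### 3.1 Construction

**Killed Trajectories.** We replace discounting by termination. For each trajectory, draw an independent time $T$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$, and then $y\sim\mathrm{Bernoulli}(r_T)$. Replace all states after time $T$ by a terminal state $\partial_y$. This yields a Markov chain on $\mathcal S\cup\{\partial_0,\partial_1\}$, which uses $H$ observed steps on average.

Let $u_t=\hat w(s_t)\beta(s_t,a_t)$ for $t\le T$, and $u_t=0$ afterwards. Let $v=\hat V/H$ on $\mathcal S$ and $v(\partial_y)=y$. Writing $\hat{\mathbb E}$ for the average over the $n$ trajectories, the two basic estimators are
$$\hat R_{\rm VAL}=\hat{\mathbb E}[v(s_0)],\qquad \hat R_{\rm SIS}=\hat{\mathbb E}[u_Ty].$$

For a function $g$ with values in $[0,1]$, write $g_t=g(s_t)$ and define
$$X_k^g=\sum_{t<k}u_t(g_{t+1}-g_t),\qquad X^g=X^g_{T+1},\qquad O^g=\max_kX_k^g-\min_kX_k^g .$$
We call $O^g$ the *range* of the trajectory. If $g(\partial_y)=y$, then $g_0+X^g$ is unbiased for $L(Hg,\hat d)$ (Lemma 6).

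**Bending the Value Function.** Fix $\delta\in(0,1/8]$ and set
$$\ell=\log(1/\delta),\qquad\lambda=\min\big\{H^{-1/2},\sqrt{C\ell/n}\big\},\qquad\tau=3000\,C/\lambda .$$
For a sign $\sigma=\pm1$, let
$$f_\sigma(x)=x-\sigma\lambda x(1-x).$$
Both maps send $[0,1]$ to itself and fix its endpoints. The map $f_+$ is convex and $f_-$ is concave. Write $X^\sigma,O^\sigma$ for $X^g,O^g$ with $g=f_\sigma\circ v$, and define
$$\hat R_\sigma=\hat{\mathbb E}\Big[f_\sigma(v_0)+X^\sigma\mathbf 1\{O^\sigma\le\tau\}-11\sigma\,\frac{\min(O^\sigma,\tau)^2}{\tau}\Big].\tag{3}$$
This is a doubly robust estimate at a bent value function. It discards the correction on trajectories of large range, and adds a penalty that pushes $\hat R_+$ down and $\hat R_-$ up.

> **Algorithm 1: Bent Doubly Robust Estimator**
>
> **Input:** $n$ trajectories of $\pi_0$; functions $\hat V,\hat w$ satisfying (1); a level $\delta$.
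>
> **Estimation:** Kill the trajectories and compute $\hat R_{\rm VAL},\hat R_{\rm SIS},\hat R_+,\hat R_-$. Set
> $$\hat R=\begin{cases}\operatorname{median}(\hat R_+,\hat R_-,\hat R_{\rm SIS})&\text{if }\hat R_+\le\hat R_-,\\ \operatorname{median}(\hat R_+,\hat R_-,\hat R_{\rm VAL})&\text{if }\hat R_+>\hat R_-.\end{cases}$$
> **Output:** $\hat R$, clipped to $[0,1]$.

The algorithm makes one pass over the data and does not need to know $\eta_V$ or $\eta_w$.

### 3.2 Guarantees

Define the rate
$$\Phi=\sqrt{\frac{C\log(1/\delta)}{n}}+\frac{C\sqrt H\,\log(1/\delta)}{n}.$$
Throughout, $c$ denotes a positive universal constant whose value may change between occurrences.

**Theorem 2 (Upper Bound).** *For every MDP and all inputs satisfying (1), with probability at least $1-\delta$,*
$$|\hat R-R^\pi|\le c\,\Phi+|b|+2\,\eta_w\eta_V\,\mathbf 1\{\max(\eta_w,\eta_V)>1\}.$$
*In particular, if either input is exact, the error is at most $\min\{1,c\Phi\}$.*

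When both residuals are at most one, the only systematic error is the bias $b$ of the original estimator. Otherwise a second product appears, which also vanishes if either input is exact. Large residuals arise easily at long horizons, since $\hat V$ has scale $H$ and a small relative error in it can give $\eta_V\gg1$.

**Theorem 3 (Lower Bound).** *Let $H\ge2$, $C\ge4$, $n\ge1$ and $\delta\in(0,1/8]$. There are two finite MDPs with the same $\mu_0,r,\pi,\pi_0$ and the same inputs satisfying (1), such that:*

*I) In each MDP at least one input is exact, and the true weights satisfy $d_\pi\beta\le Cd_{\pi_0}$.*

*II) Every estimator based on $n$ trajectories, even of infinite length, has error at least $c\min\{1,\Phi\}$ with probability greater than $\delta$ in one of the two MDPs.*

**The Price of Double Robustness.** Together, the theorems show that the minimax error is of order $\min\{1,\Phi\}$. For $\epsilon$ below a universal constant, this is the sample complexity stated in the abstract.

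A user who knows which input is exact achieves the first term of $\Phi$ with $\hat R_{\rm VAL}$ or $\hat R_{\rm SIS}$. The second term is thus the whole cost of not knowing. It is dominated by the first once $n\ge CH\ell$. By Theorem 1, the average of (2) can still have constant standard deviation at $n=CH$.

## 4 Bending and Lagrangian Duality

We now explain why the order of $\hat R_+$ and $\hat R_-$ is informative.

**An Exact Value Function.** Let
$$q=\mathbb E\sum_tu_t(v_{t+1}-v_t)^2 .$$
If $\hat V$ is exact, then $X^v_k$ is a martingale and $\operatorname{Var}(X^v)\le Cq$. By Jensen's inequality, $V=Hf_-(v)$ satisfies the constraint $V\ge r^\pi+\gamma\mathcal P^\pi V$ of the primal linear program, and $Hf_+(v)$ satisfies the reverse inequality. The slack is proportional to the one-step variance of $v$, which gives
$$L(Hf_\pm(v),\hat d)=R^\pi\pm\lambda q+O(\lambda).$$
The quantity that makes the estimator noisy also drives the two Lagrangians apart. Our choice of $\lambda$ and $\tau$ lets this drift absorb both the noise and the penalty. Up to $O(\Phi)$, we obtain $\hat R_-\le R^\pi\le\hat R_+$.

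**An Exact Density Ratio.** Now $L(\cdot,\hat d)$ is constant, so bending creates no drift. We want the penalty to produce the opposite order, $\hat R_+\le R^\pi\le\hat R_-$. For this it must cover the bias from discarded trajectories. Optional stopping does not apply, because $X_k^g$ is not a martingale. The dual constraint provides a substitute above the scale $C\sqrt H$.

**Theorem 4 (Discarding Trajectories of Large Range).** *Let $g$ take values in $[0,1]$, and let $\tau\ge13C\sqrt H$. Then*
$$\big|\mathbb E[X^g\,\mathbf 1\{O^g>\tau\}]\big|\le\eta_w+10\,\tau\,\mathbb P(O^g>\tau).$$

The sum $X^g$ has about $H$ terms of size up to $C$. Yet when $\hat w$ is exact, the discarded trajectories contribute only $O(\tau)$ each on average, however rare they are. The same method gives a statement about coverage.

**Proposition 5 (Coverage of Hitting Events).** *If $\hat w$ is exact, then for every $A\subseteq\mathcal S$,*
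$$\mathbb P_\pi(s_t\in A\text{ for some }t\le T)\le6C\sqrt H\ \mathbb P_{\pi_0}(s_t\in A\text{ for some }t\le T).$$

Comparing expected numbers of visits would only give the factor $CH$.

## 5 Related Work

**Doubly Robust Off-Policy Evaluation.** Trajectory-based doubly robust estimators (Jiang and Li, 2016) are unbiased but can have exponential variance. Tang et al. (2019), Kallus and Uehara (2022) and Uehara et al. (2020) use density ratios instead, and Kallus and Uehara prove efficiency when both inputs converge fast enough. Yuan et al. (2021) interpolate between the two families, and Mehrabi and Wager (2024) truncate the density ratio under weak overlap. Recent finite-sample analyses (van der Laan and Kallus, 2026; van der Laan et al., 2026) fit or select the inputs and then average the usual score. With a fixed pair of inputs, that score is subject to Theorem 1. To our knowledge, no earlier work gives the minimax dependence on the horizon when one unspecified input is exact.

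**Detecting the Wrong Model.** The closest idea to our decision rule is the value interval of Jiang and Huang (2020). They optimize the Lagrangian over two function classes and observe that the order of the endpoints tells which class is misspecified. Their analysis is mainly at the population level, where for a single pair $(\hat V,\hat w)$ the interval is the point $L(\hat V,\hat d)$. We obtain a reversal from a single pair by bending, and use it to control sampling error. In missing data problems, Cao et al. (2009) and Rotnitzky et al. (2012) reduce the asymptotic variance of doubly robust estimators under a wrong outcome model. Estimation over a union of models is studied in general by Cai and Low (2004).

**Techniques.** Squaring a value function to bound its total variance is a standard device (Sobel, 1982; Azar et al., 2013). Our penalty follows the spirit of empirical Bernstein bounds (Maurer and Pontil, 2009) and robust mean estimation (Catoni, 2012). Using a hitting probability as a cutoff function comes from potential theory (Lyons and Peres, 2016). Distinguishing one cycle from two is a familiar hard problem in distributed computing.

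## 6 Hard Environments

This section describes the instances behind Theorems 1 and 3. They are analyzed in Appendices A.4 and A.5.

All instances share the following entrance. Let $k=C/4$. The actions are $\pm1$, and $\pi$ always plays $+1$. The process begins in a state *start*, where $\pi_0$ plays $+1$ with probability $1/k$. That action leads into a closed set of states, the *core*. Action $-1$ leads to an absorbing state *out*. Neither *start* nor *out* gives reward, and $\pi_0$ is uniform away from *start*.

We always take $\hat w=1$ at *start*, $\hat w=0$ at *out*, and $\hat w=k$ on the core. Then $\hat w\beta\le2k\le C$. Moreover, $\hat w$ is exact whenever, given entry, both policies have the same state distribution at every time.

**Coin.** The core is $\{0,1\}$. Each core state is a fresh fair coin, whatever the action, and rewards are zero. We take $\hat V(s)=Hs$ on the core and $\hat V=0$ elsewhere. Here $\hat w$ is exact.

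**Reset.** The core is $\{0,\frac12,1\}$, with $r(s,a)=s$, and it is entered at $\frac12$. Action $-1$ leads to $\frac12$. Action $+1$ fixes $0$ and $1$, and sends $\frac12$ to either of them with equal probability. We take $\hat V=V^\pi$, which equals $Hs$ on the core.

**One Cycle or Two.** The core consists of an absorbing *sink* with no reward and states $(j,i)\in\{0,1\}\times\{0,\dots,N-1\}$ with reward $j$. On entry, $i$ is uniform and, independently, $j\sim\mathrm{Bernoulli}(1/3)$. From $(j,i)$, the process falls into the sink with probability $1-\gamma$. Otherwise action $a$ moves $i$ to $i+a$ modulo $N$.

- In $M_w$, the coordinate $j$ never changes, so there are two cycles.
- In $M_V$, it flips whenever $i$ wraps between $N-1$ and $0$, so there is one cycle.

In both MDPs we take $\hat V$ to be the value function of $M_V$. The target policy travels a distance of order $H$, while the behavior policy travels only about $\sqrt H$. The place where the two MDPs differ therefore affects $R^\pi$ much more often than it appears in the data.

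**Bandit.** The core has two absorbing states, with rewards $1$ and $0$. The first is entered with probability $\frac12$ in one MDP and $\frac12+\zeta$ in the other. We take $\hat V=0$. Here $\hat w$ is exact in both.

## 7 Conclusion

Not knowing whether the value function or the density ratio is exact adds a term of order $C\sqrt H\log(1/\delta)/n$ to the minimax error of off-policy evaluation. Two bent evaluations of the Lagrangian are enough to attain this rate.

Our constants are large, and we have not tested the estimator empirically. It also gives up the exact unbiasedness of (2). We leave open the smallest variance of a single-trajectory score that is unbiased whenever either input is exact.

---

# Appendix

## A Proof

In A.1–A.3, expectations refer to the killed chain under $\pi_0$ unless stated otherwise. Let $\mathcal F_t$ be generated by $s_0,a_0,\dots,s_t$, and write $\Delta Z_t=Z_{t+1}-Z_t$. Every sum along a trajectory has at most $T+1$ nonzero terms, each bounded, so sums and expectations may be exchanged.

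### A.1 Identities for the Killed Chain

**Lemma 6.** *Let $g$ take values in $[0,1]$.*

*(i) If $g(\partial_y)=y$, then $\mathbb E[g_0+X^g]=L(Hg,\hat d)$, and this is within $\eta_w$ of $R^\pi$.*

*(ii) If $g(\partial_0)=g(\partial_1)=0$, then $|\mathbb E[g_0+X^g]|\le\eta_w$.*

*(iii) $\langle\hat d,1\rangle\le1+\eta_w$.*

*Proof.* For bounded $F$ we have $\mathbb E\sum_{t\le T}F(s_t)=H\langle d_{\pi_0},F\rangle$. In case (i), on $\{t\le T\}$,
$$\mathbb E[u_t\Delta g_t\mid\mathcal F_t]=\hat w(s_t)\big[(1-\gamma)r^\pi+\gamma\mathcal P^\pi g-g\big](s_t).\tag{4}$$
Summing gives $\mathbb E[g_0+X^g]=L(Hg,\hat d)$. By adjointness, $L(V,\hat d)=\langle\hat d,r^\pi\rangle-\langle\xi,V\rangle$. Since $L(V^\pi,\hat d)=R^\pi$ and $\|Hg-V^\pi\|_\infty\le H$, (i) follows.

In case (ii) the reward term is absent from (4), and the expectation is $-H\langle\xi,g\rangle$. For (iii), note that $H\langle\xi,1\rangle=\langle\hat d,1\rangle-1$. ∎

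**Lemma 7 (Cutoff).** *Let $\varphi_t\in[0,1]$ be a supermartingale with $\varphi_t=0$ for $t>T$ and $\mathbb E\varphi_0=p$. Let $\chi_t=(2\varphi_t-1)_+$. Then*
$$\mathbb E\chi_0\le p,\qquad\mathbb E\sum_t|\Delta\chi_t|\le6p\sqrt H,\qquad\mathbb E\sum_t\big|\mathbb E[\Delta\chi_t\mid\mathcal F_t]\big|\le4p .$$

*Proof.* The first bound holds because $\chi_0\le\varphi_0$.

Let $\nu$ be the first time that $\varphi_t>1/2$. The maximal inequality gives $\mathbb P(\nu<\infty)\le2p$. Since $1-\varphi_t$ is a nonnegative submartingale,
$$\mathbb E[(\Delta\varphi_t)^2\mid\mathcal F_t]\le\mathbb E[(1-\varphi_{t+1})^2-(1-\varphi_t)^2\mid\mathcal F_t].$$
Hence $\mathbb E[\sum_{t\ge\nu}(\Delta\varphi_t)^2\mid\mathcal F_\nu]\le1$ on $\{\nu<\infty\}$. On this event $\nu\le T$ and $\mathbb E[T-\nu+1\mid\mathcal F_\nu]=H$. By Cauchy–Schwarz,
$$\mathbb E\Big[\sum_{t\ge\nu}|\Delta\varphi_t|\ \Big|\ \mathcal F_\nu\Big]\le\sqrt H .$$
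The process $\chi$ vanishes before $\nu$, jumps by at most one on reaching $\nu$, and satisfies $|\Delta\chi_t|\le2|\Delta\varphi_t|$. The second expectation is therefore at most $2p(1+2\sqrt H)\le6p\sqrt H$.

Finally, let $\theta_t=\mathbb E[\Delta\chi_t\mid\mathcal F_t]$. Convexity gives $\Delta\chi_t\ge2\cdot\mathbf 1\{\varphi_t>1/2\}\Delta\varphi_t$. The negative part of $\theta_t$ thus satisfies $(\theta_t)_-\le-2\mathbb E[\Delta\varphi_t\mid\mathcal F_t]$, so $\mathbb E\sum_t(\theta_t)_-\le2p$. Also $\mathbb E\sum_t\theta_t=-\mathbb E\chi_0\le0$. The third bound follows from $|\theta|=\theta+2\theta_-$. ∎

### A.2 Proof of Theorem 4 and Proposition 5

*Proof of Theorem 4.* Drop the superscript $g$ and put $p=\mathbb P(O>\tau)$. Let $\varphi(s)$ be the probability that $O>\tau$ when the chain starts from $s$. It is zero at the terminal states.

By the Markov property, $\varphi_t=\varphi(s_t)$ is the conditional probability, given $\mathcal F_t$, that $(X_k)_{k\ge t}$ has range greater than $\tau$. These events decrease in $t$, so $\varphi_t$ is a supermartingale with $\mathbb E\varphi_0=p$. Let $\chi=(2\varphi-1)_+$ and $\kappa=1-\chi$, and split
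$$X=\sum_t\chi_t\Delta X_t+\sum_t\kappa_t\Delta X_t .$$

*The first sum.* We have
$$u_t(\chi_{t+1}g_{t+1}-\chi_tg_t)=\chi_t\Delta X_t+u_tg_{t+1}\Delta\chi_t .$$
Apply Lemma 6(ii) to the function $\chi g$, and then Lemma 7. This gives
$$\Big|\mathbb E\sum_t\chi_t\Delta X_t\Big|\le\eta_w+p+6Cp\sqrt H.\tag{5}$$

*The second sum.* Let $t_0=0$. For $j\ge1$, let $t_j$ be the first time $k$ at which the range of $X$ over $[t_{j-1},k]$ exceeds $\tau$. Let $J$ count the indices $j\ge1$ with $t_j<\infty$, so that $\{J\ge1\}=\{O>\tau\}$.

These times divide $[0,T+1]$ into $J$ complete blocks and a last block $[t_J,T+1]$, which may be a single point. For $t_j\le t<t_{j+1}$, put $Y_t=X_t-X_{t_j}$. Then $Y_t$ is $\mathcal F_t$-measurable and $|Y_t|\le\tau$. On each block $[m,m']$, summation by parts gives
$$\sum_{m\le t<m'}\kappa_t\Delta X_t=\kappa_{m'}(X_{m'}-X_m)+\sum_{m\le t<m'}(Y_t+\Delta X_t)\Delta\chi_t .$$
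We sum over the blocks and bound three contributions.

1. On a complete block, $|X_{m'}-X_m|\le\tau+C\le2\tau$. On $\{t_j<\infty\}$, the strong Markov property gives $\mathbb P(J=j\mid\mathcal F_{t_j})=1-\varphi_{t_j}$. Since $\kappa\le2(1-\varphi)$, we get $\mathbb E\sum_{j=1}^J\kappa_{t_j}\le2\mathbb P(J\ge1)=2p$. These boundary terms contribute at most $4\tau p$ in absolute value.

2. On the last block, $\kappa_{T+1}=1$. Its boundary term equals $X$ if $J=0$, and has absolute value at most $\tau$ otherwise. Its expectation is within $\tau p$ of $\mathbb E[X\mathbf 1\{O\le\tau\}]$.

3. By Lemma 7, $|\mathbb E\sum_tY_t\Delta\chi_t|\le4\tau p$ and $\mathbb E\sum_t|\Delta X_t\Delta\chi_t|\le6Cp\sqrt H$.

Therefore
$$\Big|\mathbb E\sum_t\kappa_t\Delta X_t-\mathbb E[X\mathbf 1\{O\le\tau\}]\Big|\le9\tau p+6Cp\sqrt H .$$
Adding (5) and using $1+12C\sqrt H\le\tau$ proves the theorem. ∎

*Proof of Proposition 5.* Let $\varphi(s)$ be the probability that the killed chain under $\pi_0$ visits $A$ when started from $s$. Then $\varphi(s_t)$ satisfies the assumptions of Lemma 7, with $p$ equal to the hitting probability under $\pi_0$.

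The function $\chi=(2\varphi-1)_+$ is one on $A$ and zero at termination, so any path that visits $A$ has $\sum_t|\Delta\chi_t|\ge1$. Since $\hat w$ is exact,
$$\mathbb E_\pi\sum_t|\Delta\chi_t|=\mathbb E_{\pi_0}\sum_tu_t|\Delta\chi_t|\le6Cp\sqrt H .\qquad∎$$

### A.3 Proof of Theorem 2

Let $m_\sigma=\mathbb E[f_\sigma(v_0)+X^\sigma]$ and $\alpha=\langle\hat d,|\varepsilon_{\hat V}|\rangle$. Let $\Gamma=\sum_tu_t(\Delta v_t)^2$, so that $q=\mathbb E\Gamma$. By Cauchy–Schwarz and Lemma 6(iii),
$$\alpha\le\sqrt{1+\eta_w}\ \eta_V.\tag{6}$$

**Lemma 8 (Bending).** *For $\sigma=\pm1$:*

*(i) $|m_\sigma-R^\pi-b-\sigma\lambda q|\le\lambda(1+\alpha)$, and $|\mathbb Ev_0-R^\pi-b|\le\alpha$.*

*(ii) $q\le1+\eta_w+2\alpha$.*

*(iii) $\mathbb E(O^\sigma)^2\le201\,C(q+\eta_V^2)$.*

*Proof.* By (4),
$$e_t:=\mathbb E[u_t\Delta v_t\mid\mathcal F_t]=-\mathbf 1\{t\le T\}\,\hat w(s_t)\varepsilon_{\hat V}(s_t)/H .$$
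Thus $D=\sum_t|e_t|$ has mean $\alpha$. Since $f_\sigma$ is quadratic,
$$\Delta X_t^\sigma=f_\sigma'(v_t)\,u_t\Delta v_t+\sigma\lambda\,u_t(\Delta v_t)^2.\tag{7}$$

(i) Lemma 6(i) gives $R^\pi+b=\mathbb Ev_0+\mathbb E\sum_te_t$, which proves the second claim. By (7),
$$m_\sigma-R^\pi-b-\sigma\lambda q=\mathbb E[f_\sigma(v_0)-v_0]+\mathbb E\sum_t(f_\sigma'(v_t)-1)e_t .$$
The first claim follows from $|f_\sigma(x)-x|\le\lambda$ and $|f_\sigma'-1|\le\lambda$.

(ii) Lemma 6(i) with $g=v^2$ gives $\mathbb Ev_0^2+2\mathbb E\sum_tv_te_t+q\le R^\pi+\eta_w$. Now use $R^\pi\le1$ and $|\mathbb E\sum_tv_te_t|\le\alpha$.

(iii) Let $M_k=\sum_{t<k}f_\sigma'(v_t)(u_t\Delta v_t-e_t)$, which is a martingale. Since $|f_\sigma'|\le2$, (7) gives
$$O^\sigma\le2\max_k|M_k|+2D+\lambda\Gamma .$$
We bound the three second moments in turn.

We have $\mathbb EM_{T+1}^2\le4\mathbb E\sum_tu_t^2(\Delta v_t)^2\le4Cq$. Doob's inequality then gives $\mathbb E\max_kM_k^2\le16Cq$.

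For $D$, put $F=\hat w|\varepsilon_{\hat V}|$ and $x_t=(\gamma^t\mathbb EF(s_t)^2)^{1/2}$. In this step $s_t$ denotes the unkilled trajectory, which is independent of $T$. Then
$$H^2\,\mathbb ED^2=\sum_{j,t}\gamma^{\max(j,t)}\mathbb E[F(s_j)F(s_t)]\le\sum_{j,t}\gamma^{|j-t|/2}x_jx_t\le\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\sum_tx_t^2\le4H^2\langle d_{\pi_0},F^2\rangle .$$
As $\hat w\le C$, this gives $\mathbb ED^2\le4C\eta_V^2$.

Each term of $\Gamma$ is at most $C$. Term $t$ is $\mathcal F_{t+1}$-measurable, and given $\mathcal F_{t+1}$ the later terms have expected sum at most $CH$. Hence $\mathbb E\Gamma^2\le(C+2CH)q\le3CHq$.

Using $\lambda^2H\le1$, we conclude that $\mathbb E(O^\sigma)^2\le3(64Cq+16C\eta_V^2+3Cq)$. ∎

**Lemma 9 (Median Rule).** *We have $|\hat R-R^\pi|\le\epsilon$ under any one of these conditions:*

*(a) $\hat R_+\le R^\pi+\epsilon$, $\ \hat R_-\ge R^\pi-\epsilon$, and $|\hat R_{\rm SIS}-R^\pi|\le\epsilon$.*

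*(b) $\hat R_+\ge R^\pi-\epsilon$, $\ \hat R_-\le R^\pi+\epsilon$, and $|\hat R_{\rm VAL}-R^\pi|\le\epsilon$.*

*(c) Both $\hat R_+$ and $\hat R_-$ are within $\epsilon$ of $R^\pi$.*

*Proof.* Clipping can only reduce the error. The median lies between $\hat R_+$ and $\hat R_-$, which proves (c). Under (a), if $\hat R_+>\hat R_-$, then (c) holds. Otherwise, two of the numbers $\hat R_+,\hat R_-,\hat R_{\rm SIS}$ are at most $R^\pi+\epsilon$ and two are at least $R^\pi-\epsilon$, so their median satisfies both bounds. Case (b) is symmetric. ∎

*Proof of Theorem 2.* We use Bernstein's inequality in the following form. If $|Z-\mathbb EZ|\le B$, then with probability at least $1-2e^{-\ell'}$,
$$|\hat{\mathbb E}Z-\mathbb EZ|\le\sqrt{2\ell'\,\mathbb EZ^2/n}+2B\ell'/(3n).$$
Take $\ell'=\log(12/\delta)\le3\ell$, so that six applications hold together with probability at least $1-\delta$. Note that $\lambda\le\Phi$ and $\tau\ell/n\le3000\,\Phi$.

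*Concentration.* Put
$$\Pi_\sigma=\min(O^\sigma,\tau)^2/\tau,\qquad Z_\sigma=X^\sigma\mathbf 1\{O^\sigma\le\tau\}-11\sigma\Pi_\sigma .$$
Since $|X^\sigma|\le O^\sigma$, we have $|Z_\sigma|\le12\min(O^\sigma,\tau)$. Thus $\mathbb EZ_\sigma^2\le144\tau\,\mathbb E\Pi_\sigma$, and
$$|\hat{\mathbb E}Z_\sigma-\mathbb EZ_\sigma|\le\sqrt{288\,\mathbb E\Pi_\sigma\cdot\tau\ell'/n}+16\tau\ell'/n\le\mathbb E\Pi_\sigma+88\,\tau\ell'/n .$$
The averages of $f_+(v_0)$, $f_-(v_0)$ and $v_0$ are within $c\Phi$ of their means. Therefore
$$\Big|\hat R_\sigma-m_\sigma+\mathbb E[X^\sigma\mathbf 1\{O^\sigma>\tau\}]+11\sigma\,\mathbb E\Pi_\sigma\Big|\le\mathbb E\Pi_\sigma+c\Phi.\tag{8}$$

Lemma 6(i), with $g=0$ on $\mathcal S$, gives $|\mathbb E[u_Ty]-R^\pi|\le\eta_w$. Hence $\mathbb E(u_Ty)^2\le C(1+\eta_w)$. The sixth application, together with $\sqrt{2C\eta_w\ell'/n}\le\eta_w+C\ell'/n$, yields
$$|\hat R_{\rm SIS}-R^\pi|\le2\eta_w+c\Phi.\tag{9}$$
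The rest of the proof is deterministic on this event.

*Case 1: $\eta_V>1$.* We have $\tau\ge13C\sqrt H$ and $\tau\,\mathbb P(O^\sigma>\tau)\le\mathbb E\Pi_\sigma$. Theorem 4 therefore gives
$$|\mathbb E[X^\sigma\mathbf 1\{O^\sigma>\tau\}]|\le\eta_w+10\,\mathbb E\Pi_\sigma .$$
Also $|m_\sigma-R^\pi|\le\eta_w$ by Lemma 6(i). Substituting in (8),
$$\sigma(\hat R_\sigma-R^\pi)\le2\eta_w+(10-11+1)\,\mathbb E\Pi_\sigma+c\Phi=2\eta_w+c\Phi .$$
With (9), Lemma 9(a) bounds the error by $2\eta_w+c\Phi\le2\eta_w\eta_V+c\Phi$.

In the remaining cases $\eta_V\le1$. Both $|\mathbb E[X^\sigma\mathbf 1\{O^\sigma>\tau\}]|$ and $\mathbb E\Pi_\sigma$ are at most $\mathbb E(O^\sigma)^2/\tau$. By (8), Lemma 8(iii) and $13\cdot201\le3000$,
$$|\hat R_\sigma-m_\sigma|\le13\,\mathbb E(O^\sigma)^2/\tau+c\Phi\le\lambda(q+1)+c\Phi .$$
Combining this with Lemma 8(i) and $\lambda\le\Phi$ gives
$$-\lambda\alpha-c\Phi\ \le\ \sigma(\hat R_\sigma-R^\pi-b)\ \le\ \lambda(2q+\alpha)+c\Phi.\tag{10}$$

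*Case 2: $\eta_V\le1<\eta_w$.* By (6), $\alpha\le2\eta_w\eta_V$. Lemma 8(i) gives $|\hat R_{\rm VAL}-R^\pi|\le|b|+\alpha+c\Phi$. Together with the left inequality of (10), this verifies Lemma 9(b) with $\epsilon=|b|+2\eta_w\eta_V+c\Phi$.

*Case 3: $\eta_V\le1$ and $\eta_w\le1$.* Now $\alpha\le\sqrt2$ by (6), and $q\le5$ by Lemma 8(ii). By (10), Lemma 9(c) holds with $\epsilon=|b|+c\Phi$. ∎

### A.4 Proof of Theorem 1

In Coin, condition on entering the core, which has probability $1/k$. For $t\ge1$, the variables $a_t$ and $z_t=2s_t-1$ are independent uniform signs. Moreover, $\beta(s_t,a_t)=1+a_t$ and $\hat V(s_t)/H=(1+z_t)/2$.

Expand $\psi$ in the orthonormal basis of products of these signs. The coefficient of $a_tz_{t+1}$ is $k\gamma^{t+1}/2$ for every $h$, since no function of a single pair $(s_j,a_j)$ contributes to it. By Bessel's inequality and the law of total variance,
$$\operatorname{Var}(\psi)\ge\frac k4\sum_{t\ge1}\gamma^{2t+2}=\frac{k\gamma^4}{4(1-\gamma^2)}\ge\frac{kH}{128}=\frac{CH}{512}.$$

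In Reset, $\hat V$ is exact, so the summands of (2) are martingale differences and their variances add. For $t\ge1$, the event $\{s_t=\frac12,\ a_t=+1\}$ has probability at least $1/(4k)$. Given this event, summand $t$ has variance $k^2\gamma^{2t+2}$. Summing gives the same bound. ∎

### A.5 Proof of Theorem 3

We use Le Cam's two-point argument. Suppose two MDPs have values that differ by $G$, and data laws at total variation distance $\mathrm{TV}$. Then every estimator errs by at least $G/2$ with probability at least $(1-\mathrm{TV})/2$ in one of them. Since $\delta^{1/4}/4>\delta$ for $\delta\le1/8$, it suffices to show $1-\mathrm{TV}\ge\delta^{1/4}/2$. We treat the two terms of $\Phi$ separately.

**The second term.** Use One Cycle or Two, with
$$N=\Big\lceil128\max\Big\{H,\ \frac{n\sqrt H}{C\ell}\Big\}\Big\rceil .$$

*Inputs.* By definition, $\hat V$ is exact in $M_V$. In $M_w$, both actions preserve the entry distribution on the cycles, and the sink is entered at the same rate under both policies. So $\hat w$ is exact in $M_w$.

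In both MDPs, each action permutes the $2N$ cycle states. Given that the process is on the cycles, each such state therefore has probability between $1/(3N)$ and $2/(3N)$, at every time and under either policy. Hence $d_\pi\le2k\,d_{\pi_0}$ and $\beta\le2$ on the core. At *start* the true weight is at most $k$, and at *out* it is zero. This proves Part I.

*Values.* After $t\le N$ steps of $\pi$ along the cycles, a wrap has occurred with probability $t/N$. The probability that $j=1$ is then $\frac13+\frac t{3N}$ in $M_V$ and $\frac13$ in $M_w$. For $t>N$ it is still at least $\frac13$ in $M_V$. The process avoids the sink for $t$ steps with probability $\gamma^t$. Using $\gamma\ge\frac12$ and $\gamma^H\ge\frac14$,
$$G\ge\frac\gamma{3HN}\sum_{t=1}^{\lfloor H\rfloor}t\gamma^{2t}\ge\frac1{6HN}\cdot\frac1{16}\cdot\frac{H^2}4=\frac H{384N}\ge c\min\Big\{1,\frac{C\sqrt H\ell}n\Big\}.$$

*Data.* Couple the two MDPs through the same entry state, actions and time of falling into the sink. The two infinite trajectories coincide unless a wrap occurs.

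Given entry, the displacement under $\pi_0$ is a simple random walk $S_0,\dots,S_K$. Its length $K$ is independent of its steps, with $\mathbb EK\le H$. The starting position is independent of both, and at most $\max_t S_t-\min_t S_t$ starting positions lead to a wrap. By Doob's inequality,
$$\mathbb E\big[\max_t S_t-\min_t S_t\big]\le2\,\mathbb E\max_{t\le K}|S_t|\le4\,\mathbb E\sqrt K\le4\sqrt H .$$
One pair of trajectories thus differs with probability
$$p\le\frac{4\sqrt H}{kN}=\frac{16\sqrt H}{CN}\le\min\Big\{\frac12,\frac\ell{8n}\Big\}.$$
It follows that $1-\mathrm{TV}\ge(1-p)^n\ge e^{-2np}\ge\delta^{1/4}$.

**The first term.** Use Bandit, with $\zeta=\min\{\frac12,\frac18\sqrt{C\ell/n}\}$. Part I holds because $\hat w$ is exact in both MDPs. The values differ by $\gamma\zeta\ge\zeta/2$.

The Kullback–Leibler divergence of $\mathrm{Bernoulli}(\frac12+\zeta)$ from $\mathrm{Bernoulli}(\frac12)$ is at most $4\zeta^2$. The data laws therefore satisfy $\mathrm{KL}\le4n\zeta^2/k\le\ell/4$. The Bretagnolle–Huber inequality, $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, gives $1-\mathrm{TV}\ge\delta^{1/4}/2$.

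Choosing the pair with the larger difference in values proves the theorem. ∎

## B Estimator for an Unknown Behavior Policy

Suppose the inputs are state-action functions $0\le\hat Q\le H$ and $0\le\hat w(s,a)\le C$. Put $\hat d(s,a)=\hat w(s,a)d_{\pi_0}(s)\pi_0(a|s)$. Define $L,b,\eta_V,\eta_w$ as in Section 2, for the chain of state-action pairs under $\pi$. This chain has reward $r(s,a)$ and initial distribution $\mu_0(s)\pi(a|s)$.

At each nonterminal state $s_t$, draw an extra independent action $a_t'\sim\pi(\cdot|s_t)$. For a function $g$ of state-action pairs and terminal states, write $g_t=g(s_t,a_t)$ and $g_t'=g(s_t,a_t')$, both equal to $g(\partial_y)$ after termination. Run Algorithm 1 with $u_t=\hat w(s_t,a_t)$ and $v=\hat Q/H$. Replace the initial term $g_0$ by $g_0'$, and each increment $g_{t+1}-g_t$ by $g_{t+1}'-g_t$. This estimator does not use $\pi_0$.

**Theorem 10.** *Theorems 2 and 3 hold for state-action inputs.*

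*Proof.* Include $a_0',\dots,a_t'$ in $\mathcal F_t$. Identity (4) holds for state-action pairs when we condition on $(\mathcal F_t,a_t)$. The proofs of Lemmas 6 and 8 go through with this conditioning.

In Theorem 4, the increments of $X$ from time $t$ onward do not involve $a_t'$. Hence $\varphi$ and $\chi$ remain functions of the state alone. The product rule becomes
$$u_t(\chi_{t+1}g_{t+1}'-\chi_tg_t)=\chi_t\Delta X_t+u_tg_{t+1}'\Delta\chi_t ,$$
which again gives (5). The rest of the proofs of Theorems 4 and 2 is unchanged.

For the lower bound, use the same MDPs with weights $\hat w(s)\beta(s,a)$. Take $\hat Q$ to be the action-value function of $M_V$ in One Cycle or Two, and $\hat Q=0$ in Bandit. ∎
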